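# Tree Packing Achieves the Capacity Region of Concurrent Mixing and Multicast Sessions in Uplink-Limited Full-Mesh Conferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider peer-to-peer conferences that both copy streams, as in layered video, and add them, as in audio mixing. The overlay is a full mesh. Each session delivers the sum of its speakers' inputs to its receivers. Inputs are independent and uniform over finite abelian groups, and each session has at least one speaker that is also a receiver. Sessions may overlap arbitrarily, and any node may help any session. We determine the capacity region under arbitrary uplink capacities, allowing interactive nonlinear coding across sessions with vanishing error. With $n$ nodes, it is achieved by packing at most $2n$ trees per session, without inter-session coding. The same holds when only downlinks are limited, or when each node's two directions share one capacity. It also holds for symmetric full-duplex links when the traffic is invariant under reversal, which gives the capacity region of concurrent all-reduce operations over a non-blocking switch. The result does not extend to unrelated uplink and downlink capacities. We give a six-node conference in which coding audio together with video beats every scheme that keeps them apart.

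## I. INTRODUCTION AND MOTIVATION

A conference server does two jobs. It copies each video stream to its viewers, and it adds the audio streams into a mix. A peer-to-peer (P2P) system must do both over the peers' own access links. Different layers, rooms and side conversations involve different, overlapping sets of peers. The basic question is which rates these sessions can sustain together.

Ponec, Sengupta, Chen, Li and Chou [1] studied the video part of this question in a full mesh whose only bottlenecks are uplinks. They showed that trees of depth at most two match intra-session network coding. They noted that the largest rate region may require nonlinear inter-session coding, and they left audio aside.

Mixing makes the question harder. A system that mixes already sends combinations of inputs, and these leave side information at many nodes. A peer can, for instance, add its voice to a video packet that it has to forward anyway. We show that this can raise capacity. We also show that neither this nor any other coding method can do so in the network model of [1].

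The same question arises in distributed computing. A session in which everyone speaks and listens is an *all-reduce*, and a full mesh with node capacities is a non-blocking switch.

Our results assume independent inputs and, in each session, a speaker that is also a receiver. We make the following contributions:

- **Capacity Region for Mixing and Multicast:** Under uplink constraints, the capacity region of any collection of sessions is given by a linear program with $2n$ tree rates per session (Theorem 1). The theorem also covers downlink constraints and shared access capacities. It follows from a lower bound on the priced traffic of every protocol (Theorem 2).
- **Capacity of Concurrent All-reduce:** With equal uplink and downlink capacity at each node, trees are optimal for reversal-invariant traffic (Theorem 3). This includes any family of all-reduce groups, with heterogeneous nodes and helpers.
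- **A Coding Gain Outside These Models:** With unrelated uplink and downlink capacities, one audio session and one video session on six nodes can both run at rate 1. Coding them separately limits their common rate to at most $27/28$ (Theorem 4).

### A. Related Work

For one multicast session under uplink constraints, routing is optimal [2], [3]. Sengupta *et al.* [4] proved optimality against inter-session coding when the groups are pairwise identical or disjoint. Karagöz *et al.* [5] proved it for one source with nested receiver sets. These results treat copying only. Theorem 1 allows arbitrary overlaps and sessions that compute sums.

Tree schemes for sums are well known, and we claim no novelty for ours. Li [6] lets peers take turns as the audio mixer. Patarasuk and Yuan [7] and Jiang *et al.* [8] design bandwidth-efficient all-reduce schemes, the latter with helper servers. Ballan and Cohen [9] pack trees for concurrent all-reduce groups. Our contribution is the converse against arbitrary coding.

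Zhou and Sun [10] study a single all-reduce with link capacities and ask for a converse stronger than the cut-set bound. Sun [11] determines the total communication of a single secure sum, including the case where all parties recover it. We do not claim the unweighted single-session count as new. Collectives on general switched networks are studied in [12], which includes a coding example. In general networks, delivering sums is as hard as general network coding [13], and coding can help even undirected unicasts [14]. A converse like ours must therefore use the topology.

Our proof borrows three ideas. Information that enters non-receivers is charged to the total upload, as in [5]. Transmissions are examined in time order, as in secret key agreement [15], [16] and in the transcript inequality of [17]. Pairwise transcripts are counted with Shearer's inequality [18]. The main new steps are Lemmas 3 and 4. They measure the help that a session gets with adding, and show that one protocol must pay separately for this and for help with copying.

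### B. Structure of the Paper

Section II gives the model and the capacity theorem. Section III proves the lower bound on which it rests. Section IV treats separate uplink and downlink capacities, and Section V concludes.

## II. PROBLEM STATEMENT

Table I lists the main notation. Logarithms are binary, and $[P]$ is 1 if $P$ holds and 0 otherwise.

**TABLE I. KEY NOTATION**

| Notation | Definition |
|---|---|
| $N=\{1,\dots,n\}$ | set of nodes |
| $S_k,\ R_k$ | speakers and receivers of session $k$ |
| $s_k,\ r_k$ | sizes of these sets |
| $z_k$ | rate of session $k$ |
| $M_v^k,\ F^k$ | input of speaker $v$, and the mix, in session $k$ |
| $L_k$ | number of bits in each input of session $k$ |
| $u_v,\ d_v$ | bits uploaded and downloaded by node $v$ |
| $C_v$ | access capacity of node $v$ |
| $p_v,\ q_v$ | upload and download prices |
| $\xi_j^k,\ \eta_j^k$ | rates of the gathering and distribution trees with hub $j$ |

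### A. Session Model

There are finitely many sessions. Session $k$ has speakers $S_k$ and receivers $R_k$, with
$$S_k\cap R_k\neq\emptyset .$$
We fix one node of this intersection and call it the *anchor*. Each $v\in S_k$ holds a block $M_v^k$ of symbols from a nontrivial finite abelian group, which may depend on $k$. All blocks are uniform and mutually independent, and those of session $k$ have $L_k$ bits each. Every node of $R_k$ must recover
$$F^k=\sum_{v\in S_k}M_v^k .$$

The model includes the following cases.

- A video layer, or any multicast or unicast, has one speaker. We count that speaker as a receiver, at no cost.
- An audio room has $S_k\subseteq R_k$. Recovering the mix without one's own voice is equivalent to recovering $F^k$.
- An all-reduce has $S_k=R_k$.
- A reduce has one receiver. If it has no input, giving it a dummy input changes nothing.

Mixing here is exact addition. We do not model lossy compression or the reuse of one input in several sessions.

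### B. Rate Region with Arbitrary Coding

A *protocol* is a finite sequence of point-to-point transmissions. The sender, receiver and alphabet of each are fixed in advance. Any node may send to any other. Each symbol is an arbitrary function of the sender's inputs and of the symbols it has received so far. The *length* of a transmission is the logarithm of its alphabet size.

Let $u_v$ and $d_v$ be the total lengths sent and received by $v$. Let $\varepsilon$ be the probability that some receiver decodes some mix incorrectly. Randomization is unnecessary, since the random choices can be fixed without increasing $\varepsilon$.

Fix $\alpha,\beta\ge0$, not both zero. A rate vector $\mathbf z$ is *achievable* if there is a sequence of protocols and durations $\tau\to\infty$ with $\varepsilon\to0$, $L_k/\tau\to z_k$, and
$$\limsup\ (\alpha u_v+\beta d_v)/\tau\le C_v\qquad\forall v\in N. \tag{1}$$
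The set of achievable vectors is the capacity region $\mathcal C$. The choice $(\alpha,\beta)=(1,0)$ is the uplink model of [1]. The choice $(0,1)$ limits downlinks only, and $(1,1)$ describes an access link shared by both directions.

### C. Tree-based Formulation

For each session $k$ and each *hub* $j\in N$ we use two trees. Transmissions from a node to itself are omitted.

- **Gathering tree:** Every speaker other than the anchor sends its input to $j$. The hub sends their sum to the anchor, which adds its own input.
- **Distribution tree:** The anchor sends the mix to $j$, which forwards it to all other receivers except the anchor.

The distribution trees are the depth-1 and depth-2 trees of [1], [2]. Give the two kinds of trees nonnegative rates $\xi_j^k$ and $\eta_j^k$ with
$$\sum_j\xi_j^k=\sum_j\eta_j^k=z_k\qquad\forall k. \tag{2}$$
Counting branches gives the upload and download rates of node $v$:
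$$
\begin{aligned}
\lambda_v^{\uparrow}&=\sum_k\Big(z_k[v\in S_k]+\xi_v^k[v\notin S_k]+\eta_v^k\big(r_k-2+[v\notin R_k]\big)\Big),\\
\lambda_v^{\downarrow}&=\sum_k\Big(z_k[v\in R_k]+\eta_v^k[v\notin R_k]+\xi_v^k\big(s_k-2+[v\notin S_k]\big)\Big).
\end{aligned}\tag{3}
$$
These rates do not depend on the choice of anchors. Let $\mathcal T$ be the set of $\mathbf z$ for which (2) has a nonnegative solution with $\alpha\lambda_v^{\uparrow}+\beta\lambda_v^{\downarrow}\le C_v$ for every $v$.

Suppose node $v$ pays $p_v\ge0$ per uploaded bit and $q_v\ge0$ per downloaded bit. By (3), the cheapest pair of trees for session $k$ costs, per bit of mix,
$$
\begin{aligned}
c_k(\mathbf p,\mathbf q)={}&\sum_{v\in S_k}p_v+\sum_{v\in R_k}q_v\\
&+\min_j\big\{(r_k-2)p_j+[j\notin R_k](p_j+q_j)\big\}\\
&+\min_j\big\{(s_k-2)q_j+[j\notin S_k](p_j+q_j)\big\}.
\end{aligned}\tag{4}
$$

### D. Achieving the Capacity Region

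**Theorem 1:** For all sessions as in Section II-A and all capacity constraints of the form (1), $\mathcal C=\mathcal T$.

The converse rests on the following bound, proved in Section III. Put $\delta=1+\varepsilon\sum_kL_k$. We write $A\gtrsim B$ if $A\ge B-\kappa\delta$, where $\kappa$ depends only on the numbers of nodes and sessions and on any prices involved.

**Theorem 2:** Suppose the nodes can be numbered so that $0\le p_1\le\dots\le p_n$ and $0\le q_1\le\dots\le q_n$. Then every protocol satisfies
$$\sum_v(p_vu_v+q_vd_v)\gtrsim\sum_kL_k\,c_k(\mathbf p,\mathbf q). \tag{5}$$

*Proof of Theorem 1:* Let $\mathbf z\in\mathcal T$. Divide the symbol positions of session $k$ among its gathering trees in proportion to $\xi^k$, so that the anchor obtains $F^k$. Then divide $F^k$ among the distribution trees in proportion to $\eta^k$. Rounding costs $O(1)$ bits, so $\mathbf z$ is achievable with zero error.

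Now let $\mathbf z\notin\mathcal T$. As the tree rates range over (2), the vectors $\alpha\boldsymbol\lambda^{\uparrow}+\beta\boldsymbol\lambda^{\downarrow}$ form a polytope. Its sum with the nonnegative orthant is closed and convex, and it does not contain $(C_v)_v$. A separating hyperplane gives $\boldsymbol\mu\ge0$ with
$$\sum_v\mu_vC_v<\sum_kz_k\,c_k(\alpha\boldsymbol\mu,\beta\boldsymbol\mu).$$
Sorting the nodes by $\mu_v$ sorts both price vectors. If $\mathbf z$ were achievable, dividing (5) by $\tau$ and using $\delta=o(\tau)$ would contradict this inequality. ∎

*Remarks:* Under uplink constraints the anchor can always be the gathering hub. A mix then travels at most three hops and a video layer at most two.

For each ordering of the receivers, the video layers of [1] are sessions in our sense. Their layered rate region, and hence their optimal utility, is therefore unchanged when arbitrary coding across layers and sources is allowed. Audio is included optimally by adding its terms to (3).

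## III. THE CONVERSE

Fix a protocol and any numbering of the nodes. Lemmas 1–4 hold for every numbering. Prices enter only in Section III-E.

### A. Views and Transcripts

Let $M$ denote all inputs, $M_v$ those of node $v$, and $M^k$ those of session $k$. Let $F$ denote all mixes, and $D_v$ those demanded by $v$. The mixes are independent and uniform, so
$$H(M_v)=\sum_{k:\,v\in S_k}L_k,\qquad H(D_v)=\sum_{k:\,v\in R_k}L_k,\qquad H(M|F)=\sum_k(s_k-1)L_k .$$

The *view* $K_v$ consists of $M_v$ and all symbols received by $v$. Let $X_{vw}=X_{wv}$ list the symbols exchanged by $v$ and $w$ in both directions. It is a function of $K_v$ and also of $K_w$. Let $\Pi$ be the whole transcript, and put $X_v^+=(X_{vw})_{w>v}$. For $0\le i\le n$ define
$$G_i=(D_v,X_v^+)_{v\le i},\qquad Z_i=(X_v^+)_{v>i}.$$
Thus $G_i$ holds the demands of the first $i$ nodes and all traffic that touches them. The traffic among the other nodes is $Z_i$. Note that $G_n$ is equivalent to $(\Pi,F)$ and that $Z_0=\Pi$.

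We use Shearer's inequality [18] in this form. If every variable in a finite family belongs to two of some given subfamilies, the entropies of the subfamilies sum to at least twice the entropy of the family. The same holds under any common conditioning.

**Lemma 1:** We have $H(D_v|K_v)\le\delta$ and $H(M|\Pi,F)\lesssim0$. Moreover,
$$d_v\gtrsim H(D_v)+H(K_v|D_v)-H(M_v). \tag{6}$$

*Proof:* The first claim is Fano's inequality. It gives (6), because $d_v\ge H(K_v)-H(M_v)$.

A given value of $\Pi$ occurs exactly when each node's input is consistent with it. This is a product condition, so the $M_v$ are independent given $\Pi$. Let $v$ be a speaker of session $k$ other than the anchor, and let $M_{-v}$ be the inputs of all other nodes. Then
$$H(M_v^k|\Pi)=H(M_v^k|\Pi,M_{-v})=H(F^k|\Pi,M_{-v})\le\delta,$$
since $(\Pi,M_{-v})$ determines the anchor's view. The anchor's input is determined by $F^k$ and the other inputs. ∎

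We now measure how much help a session gets from outside. Let
$$\rho_k=\min R_k,\qquad\sigma_k=\min S_k .$$
Let $\prec$ order the sessions by nondecreasing $\rho_k$, and let $\prec'$ order them by nonincreasing $\sigma_k$, with ties broken arbitrarily. Write $F^{\prec k}$ and $M^{\prec'k}$ for the mixes and the inputs of the sessions before $k$ in the respective orders. Define
$$h^k(i)=H(F^k\,|\,G_i,F^{\prec k}),\qquad g_v^k(i)=H(M_v^k\,|\,Z_i,F,M^{\prec'k})\quad(v\in S_k).$$
Both lie in $[0,L_k]$. The first is nonincreasing in $i$ and vanishes for $i\ge\rho_k$. The second is nondecreasing in $i$. Given $F^k$, any one input of session $k$ is determined by the others, so
$$H(M^k\,|\,Z_i,F,M^{\prec'k})\le\sum_{v\in S_k}g_v^k(i)-\max_{v\in S_k}g_v^k(i). \tag{7}$$

Finally, put
$$\omega_k=[r_k\ge2]\,\big(L_k-h^k(\rho_k-1)\big),\qquad\gamma_k=\max_{v\in S_k}g_v^k(\sigma_k-1). \tag{8}$$
Informally, $\omega_k$ is the part of the mix visible to nodes that precede all its receivers. Likewise, $\gamma_k$ is the part of an input that bypasses the traffic among nodes $\sigma_k,\dots,n$. They will play the roles of the amounts distributed and gathered by a helper.

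### B. The Cost of Copying

**Lemma 2:** For $1\le i<n$,
$$\sum_{v>i}\big(u_v-H(M_v)\big)\gtrsim\sum_{k:\,\rho_k>i}(r_k-2)(L_k-\omega_k). \tag{9}$$

*Proof:* Let $A=\{1,\dots,i\}$ and $B=N\setminus A$. Let $K_A$ be the joint view of $A$, and let $M_B$ be the inputs of $B$. For $v\in B$, let $T_v$ be the transcript between $v$ and $A$. Write $Y_t$ for the $t$-th transmitted symbol. A superscript $<t$ restricts a view or transcript to the time before $t$.

The joint view of $A$ grows only through transmissions from $B$. Hence
$$J:=\sum_{t:\,B\to A}H(Y_t|K_A^{<t})=H(M_B)-H(M|K_A).$$
For $v\in B$, the chain rule gives
$$H(K_v)=H(M_v)+\sum_{t\text{ into }v}H(Y_t|K_v^{<t}),\qquad H(T_v)=\sum_{t\text{ in }T_v}H(Y_t|T_v^{<t}).$$
We subtract to obtain $H(K_v|T_v)$. Both $K_v^{<t}$ and $K_A^{<t}$ determine $T_v^{<t}$. A transmission from $A$ to $v$ therefore contributes at most zero to the difference. One from $v$ to $A$ contributes at most $-H(Y_t|K_A^{<t})$. One from $B$ to $v$ contributes at most its length. If $\ell$ is the total length of the transmissions inside $B$, then
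$$\sum_{v\in B}H(K_v|T_v)\le H(M_B)+\ell-J .$$
Also $\sum_{v\in B}u_v\ge\ell+J$. Since $G_i$ determines each $T_v$, these inequalities give
$$\sum_{v>i}\big(u_v-H(M_v)\big)\ge\sum_{v>i}H(K_v|G_i)-2H(M|K_A). \tag{10}$$

By Lemma 1, $H(G_i|K_A)\lesssim0$, and so
$$H(M|K_A)\lesssim H(M|G_i)\lesssim H(F|G_i)+H(Z_i|G_i,F).$$
The same lemma gives
$$H(K_v|G_i)\gtrsim H(D_v|G_i)+H(K_v|G_i,F).$$
Each pairwise transcript in $Z_i$ is known to two nodes of $B$. Shearer's inequality thus gives $\sum_{v>i}H(K_v|G_i,F)\ge2H(Z_i|G_i,F)$. The terms in $Z_i$ cancel, and the right side of (10) is
$$\gtrsim\sum_{v>i}H(D_v|G_i)-2H(F|G_i)\ge\sum_{k:\,\rho_k>i}(r_k-2)h^k(i).$$
The last step uses $H(F|G_i)=\sum_kh^k(i)$ and $H(D_v|G_i)\ge\sum_{k:\,v\in R_k}h^k(i)$.

If $r_k\ge2$ and $\rho_k>i$, then $h^k(i)\ge L_k-\omega_k$. If $r_k=1$, then $\omega_k=0$ and $-h^k(i)\ge-L_k$. This proves (9). ∎

### C. The Cost of Adding

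**Lemma 3:** For $1\le i<n$,
$$\sum_{v>i}\big(d_v-H(D_v)\big)\gtrsim\sum_{k:\,\sigma_k>i}(s_k-2)(L_k-\gamma_k). \tag{11}$$

*Proof:* Put $e_v^k=L_k-g_v^k(i)\ge0$. For $v>i$, let $Z_{i,v}$ consist of the transcripts in $Z_i$ that involve $v$. Since $K_v$ determines $Z_{i,v}$ and $M_v$,
$$H(K_v|D_v)\ge H(Z_{i,v}|F)+H(M_v|Z_i,F)\ge H(Z_{i,v}|F)+\sum_{k:\,v\in S_k}g_v^k(i).$$
Insert this in (6), sum over $v>i$, and apply Shearer's inequality:
$$\sum_{v>i}\big(d_v-H(D_v)\big)\gtrsim2H(Z_i|F)-\sum_k\ \sum_{v\in S_k,\,v>i}e_v^k. \tag{12}$$
The transcript is a function of $M$, so $H(Z_i|F)=H(M|F)-H(M|Z_i,F)$. Expanding the last term in the order $\prec'$ and using (7) gives
$$H(Z_i|F)\ge\sum_k\Big(\sum_{v\in S_k}e_v^k-\min_{v\in S_k}e_v^k\Big).$$
The right side of (12) is therefore at least the sum over $k$ of
$$2\Big(\sum_{v\in S_k}e_v^k-\min_{v\in S_k}e_v^k\Big)-\sum_{v\in S_k,\,v>i}e_v^k. \tag{13}$$

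If $\sigma_k\le i$, the last sum omits a speaker. It is then at most the expression in parentheses, and (13) is nonnegative.

If $\sigma_k>i$, then (13) is at least $(s_k-2)\min_ve_v^k$. Monotonicity of $g_v^k$ gives $\min_ve_v^k\ge L_k-\gamma_k$, which settles $s_k\ge2$. For $s_k=1$ the input equals $F^k$, so $\gamma_k=0$ and $e_v^k=L_k$. ∎

### D. Both Kinds of Help Must Be Paid For

Large values of $\omega_k$ and $\gamma_k$ weaken (9) and (11). The next lemma shows that the total traffic grows by their sum, even if the same symbols serve many sessions and both purposes.

**Lemma 4:**
$$\sum_vu_v=\sum_vd_v\gtrsim\sum_k\big((s_k+r_k-2)L_k+\omega_k+\gamma_k\big). \tag{14}$$

*Proof:* Split each view at the transcript with the later nodes:
$$
\begin{aligned}
H(K_v|D_v)&=H(X_v^+|D_v)+H(K_v|X_v^+,D_v)\\
&\ge H(X_v^+|G_{v-1},D_v)+H(K_v|Z_{v-1},F).
\end{aligned}\tag{15}
$$
We sum the first terms by a chain rule that runs forward through the nodes, and the second terms by one that runs backward.

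*Forward sum.* We have $G_v=(G_{v-1},D_v,X_v^+)$, and $H(G_n)\gtrsim H(M)$ by Lemma 1. The variable $G_{v-1}$ contains every $F^k$ with $\rho_k<v$. Hence
$$H(D_v|G_{v-1})=\sum_{k:\,\rho_k=v}h^k(v-1)\le\sum_{k:\,\rho_k=v}(L_k-\omega_k).$$
The chain rule for $H(G_n)$ now gives
$$\sum_vH(X_v^+|G_{v-1},D_v)\gtrsim H(M)-\sum_k(L_k-\omega_k). \tag{16}$$

*Backward sum.* Make a list in rounds $j=n,n-1,\dots,1$. Round $j$ first lists the transcripts $X_{jv}$ with $v>j$, one per entry. It then lists the blocks $M^k$ with $\sigma_k=j$, one per entry, in the order $\prec'$. The *past* of an entry is everything listed before it. In particular, the past of $M^k$ is $(Z_{\sigma_k-1},M^{\prec'k})$.

Assign each transcript $X_{jv}$ with $j<v$ to node $v$. From each block $M^k$, assign the component $M_v^k$ to node $v$. Then:

1. Node $v$ is assigned at most one variable from each entry.
2. Every variable assigned to $v$ is a function of $K_v$.
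3. The past of its entry contains $Z_{v-1}$, because $j<v$ for a transcript and $\sigma_k\le v$ for an input.

Apply the chain rule to the variables assigned to $v$, and enlarge each conditioning to the whole past. This gives
$$H(K_v|Z_{v-1},F)\ge\sum_{j<v}H(X_{jv}\,|\,\text{past},F)+\sum_{k:\,v\in S_k}g_v^k(\sigma_k-1).$$
By (7) and (8),
$$\sum_{v\in S_k}g_v^k(\sigma_k-1)\ge H(M^k\,|\,\text{past},F)+\gamma_k .$$
After summing over $v$, the conditional entropy of every entry appears exactly once. The whole list is equivalent to $M$, so
$$\sum_vH(K_v|Z_{v-1},F)\ge H(M|F)+\sum_k\gamma_k=\sum_k\big((s_k-1)L_k+\gamma_k\big). \tag{17}$$

Finally, sum (6) over all nodes and apply (15)–(17). Since $\sum_vH(D_v)=\sum_kr_kL_k$ and $\sum_vH(M_v)=H(M)$, we obtain (14). ∎

### E. Combining the Bounds

*Proof of Theorem 2:* Number the nodes as in the statement. Let $U_i$ and $V_i$ denote the left sides of (9) and (11), now also for $i=0$. Lemma 4 gives
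$$U_0\gtrsim\sum_k\big((r_k-2)L_k+\omega_k+\gamma_k\big),\qquad V_0\gtrsim\sum_k\big((s_k-2)L_k+\omega_k+\gamma_k\big).$$
Summation by parts gives
$$
\begin{aligned}
\sum_v(p_vu_v+q_vd_v)={}&\sum_kL_k\Big(\sum_{v\in S_k}p_v+\sum_{v\in R_k}q_v\Big)+p_1U_0+q_1V_0\\
&+\sum_{i=1}^{n-1}\big((p_{i+1}-p_i)U_i+(q_{i+1}-q_i)V_i\big).
\end{aligned}
$$
All coefficients of $U_i$ and $V_i$ are nonnegative, so we may insert the lower bounds. Apart from its term in the first sum, session $k$ then contributes
$$
\begin{aligned}
&(L_k-\omega_k)(r_k-2)p_{\rho_k}+\omega_k\big((r_k-2)p_1+p_1+q_1\big)\\
{}+{}&(L_k-\gamma_k)(s_k-2)q_{\sigma_k}+\gamma_k\big((s_k-2)q_1+p_1+q_1\big).
\end{aligned}
$$
Taking $j=\rho_k$ and $j=1$ shows that both prices in the first line are at least the first minimum in (4). Taking $j=\sigma_k$ and $j=1$ shows that both prices in the second line are at least the second minimum. Since $0\le\omega_k,\gamma_k\le L_k$, this proves (5). ∎

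## IV. SEPARATE UPLINK AND DOWNLINK CAPACITIES

We now replace (1) by two constraints per node:
$$\limsup u_v/\tau\le C_v^{\uparrow},\qquad\limsup d_v/\tau\le C_v^{\downarrow}.$$

### A. The Case of Symmetric Links and Symmetric Traffic

Call the traffic *reversal-invariant* if there is an involution $k\mapsto\bar k$ of the sessions with $S_{\bar k}=R_k$, $R_{\bar k}=S_k$ and $z_{\bar k}=z_k$. An all-reduce is its own reverse. A multicast pairs with a reduce of equal rate toward its source.

**Theorem 3:** Let $C_v^{\uparrow}=C_v^{\downarrow}=C_v$ for every $v$. A reversal-invariant rate vector is achievable if and only if it is achievable by the trees of Section II-C. In particular, if $S_k=R_k$ for all $k$, the capacity region consists of the vectors $z_k=\sum_j\xi_j^k$ with $\xi\ge0$ and
$$\sum_{k:\,v\in R_k}\big(z_k+(r_k-2)\xi_v^k\big)+\sum_{k:\,v\notin R_k}r_k\,\xi_v^k\le C_v\qquad\forall v. \tag{18}$$

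*Proof:* An achievable vector satisfies (1) with $\alpha=\beta=1$ and capacities $2C_v$. Theorem 1 gives tree rates with $\lambda_v^{\uparrow}+\lambda_v^{\downarrow}\le2C_v$.

Replace $(\xi^k,\eta^k)$ by $(\eta^{\bar k},\xi^{\bar k})$ for every $k$. This preserves (2), and by (3) it exchanges $\lambda_v^{\uparrow}$ and $\lambda_v^{\downarrow}$. The average of the two solutions has $\lambda_v^{\uparrow}=\lambda_v^{\downarrow}\le C_v$. If $\bar k=k$ for all $k$, the average has $\xi=\eta$, and (3) becomes (18). ∎

The loads in (18) are achieved in two hops. Each hub collects its share of the inputs from all members and returns the sum.

**Corollary 1:** Consider one session in which $r\ge3$ nodes all speak and listen, and all other nodes are helpers. Let $C_{\min}$ and $C_R$ be the least and the total capacity of the members, and let $C_H$ be the total capacity of the helpers. The capacity is
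$$\min\Big\{C_{\min},\ \frac{C_R+\theta C_H}{2(r-1)}\Big\},$$
where $\theta=\frac{r-2}{r-1}$ under uplink constraints and $\theta=\frac{r-2}{r}$ for symmetric full-duplex links.

*Proof:* At rate $z\le C_{\min}$, a member $v$ can be the hub for rate $(C_v-z)/(r-2)$. A helper can be the hub for rate $C_v/(r-1)$ in the first model, by (3), and $C_v/r$ in the second, by (18). These rates must sum to at least $z$. ∎

Thus the rotating mixer of [6], with suitable shares, is optimal when there are no helpers. With unit full-duplex links and $m\le r$ helpers, the capacity is $(r^2+mr-2m)/(2r(r-1))$. This is the rate attained by the design in [8], so no coding scheme improves on it in our model.

### B. The Case of Unrelated Capacities

Consider six nodes with the capacities in Table II. Session 1 is a video from $a$ to $W=\{w_1,w_2,w_3\}$. Session 2 is an audio room with $S_2=R_2=\{a,b,c\}$. Both use the same group.

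**TABLE II. CAPACITIES IN THE SIX-NODE CONFERENCE**

| node | $a$ | $b$ | $c$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|---|---|
| uplink | 2 | 3 | 5 | 1 | 0 | 0 |
| downlink | 1 | 2 | 1 | 3 | 2 | 2 |

**Theorem 4:** In this conference the rate pair $(1,1)$ is achievable. If each session runs its own protocol, with arbitrary coding inside the session, then $9z_1+19z_2\le27$.

*Proof:* Let $M_0$ be a video symbol. Let $M_a,M_b,M_c$ be audio symbols with sum $F$. Use the following transmissions.

1. Node $a$ sends $M_0+M_a$ to $b$.
2. Node $b$ sends $M_0+M_a+M_b$ to each node of $W$.
3. Node $c$ sends $M_c$ to $w_1$, which sends $M_0+F$ to $a$.
4. Node $a$ subtracts $M_0$ and sends $F$ to $c$.
5. Node $c$ sends $F$ to $b$, and $F-M_c=M_a+M_b$ to each node of $W$.

Every demand is met, and the loads equal the entries of Table II.

For the upper bound, let $u_W$ be the total upload of $W$, and price a protocol by
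$$P=3u_a+u_b+3u_W+3d_a+3d_b+6d_c .$$
Table II allows a total price of 27 per unit time. It suffices to show that $P\gtrsim9L_1$ for the video alone and $P\gtrsim19L_2$ for the audio alone.

*Video.* Let $x$ be the number of bits sent into $\{b,c\}$ from outside. Then
$$d_b+d_c-x\ge0. \tag{19}$$
Number $b$ and $c$ first. They have no inputs or demands in this session, so $\omega_1\le H(G_2)\le x$. Lemma 2 with $i=2$ and $r_1=4$ gives
$$u_a+u_W+2x\gtrsim3L_1. \tag{20}$$
Each node of $W$ must learn $L_1$ bits, and all that $c$ sends has entropy at most $d_c$. The other nodes send at most $u_a+u_W-x+u_b$ bits to nodes of $W$. Hence
$$u_a+u_W-x+u_b+3d_c\gtrsim3L_1. \tag{21}$$
Adding three times (19), twice (20), and (21) gives $P\gtrsim9L_1$.

*Audio.* Number $W$ first. Lemma 3 with $i=3$ gives
$$d_a+d_b+d_c\gtrsim4L_2-\gamma_2 .$$
We claim that $\gamma_2\lesssim u_W$. Fix $v\in\{a,b,c\}$. Let $K'$ be the joint view of the other two speakers, and let $T$ be the transcript between $v$ and them. Following [15], track $I(K_v;K'|T)$ over time. It starts at zero. A transmission in $T$ cannot increase it, since the symbol is a function of one of the two views. A transmission from $W$ increases it by at most its length, and other transmissions leave it unchanged. Its final value is thus at most $u_W$.

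The other two speakers decode the mix, so $H(M_v|K')\le\delta$. Therefore
$$H(M_v|Z_3,F)\le H(M_v|T)\le u_W+\delta,$$
which proves the claim. It follows that $3(d_a+d_b+d_c+u_W)\gtrsim12L_2$.

The single-node cuts give $u_a\gtrsim L_2$, $u_b\gtrsim L_2$ and $d_c\gtrsim L_2$. Adding $3u_a+u_b+3d_c\gtrsim7L_2$ yields $P\gtrsim19L_2$. ∎

Under the prices $P$, node $c$ has the cheapest uplink and the most expensive downlink. The example therefore also shows that the common ordering in Theorem 2 cannot be dropped.

## V. CONCLUSION

We determined the capacity region of uplink-limited full-mesh conferences with independent mixing and multicast sessions, each having a speaker that is also a receiver. A linear number of trees per session achieves it, whatever coding is allowed. The same converse settles downlink-limited and shared access links, and concurrent all-reduce over symmetric full-duplex links. With unrelated uplink and downlink capacities, coding audio together with video can be strictly better.

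We have not determined the capacity region in that last model. The case of sessions whose speaker and receiver sets are disjoint and both contain at least two nodes also remains open.
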